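# Periodic Large Steps Can Trap RMSProp at Rank One in Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep matrix factorization learns a low-rank matrix through a sequence of plateaus. Cao et al. train it with full-batch RMSProp and enlarge the learning rate periodically, in order to guarantee escape from each plateau. We ask what these enlarged steps do when there is no gradient noise for them to amplify, and we prove that they can make a plateau permanent. Take an incoherent positive semidefinite matrix of rank $R\ge2$ and hide one diagonal entry. For suitable schedules and all sufficiently small learning rates, an open set of states converges to a periodic sequence of rank-one matrices. This happens for every simple spectrum once the depth exceeds a constant multiple of $R$. It happens at every depth $L\ge3$ if $R=2$ or the spectrum is sufficiently well conditioned. Without the enlarged steps, the corresponding orbit is unstable. The cause is a damping of the unused neurons that appears at third and fourth order in the learning rate.

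## I. Introduction

The training loss of a deep network often falls in bursts separated by long plateaus. A standard model of this behaviour is deep matrix factorization (DMF) [2], which fits a matrix by a product

$$W=W_LW_{L-1}\cdots W_1 .$$

From small initialization, the product tends to gain rank one unit at a time, and the plateaus correspond to saddle points [3], [4]. For $L\ge3$ these saddles need not have negative curvature [5].

Cao et al. [1] call a plateau together with the following drop a saddle point escaping (SPE) stage. They argue that a rank-$R$ matrix is recovered in $R$ such stages. Their optimizer is RMSProp with one scalar preconditioner, and their analysis adds a larger step at regular intervals. This device comes from stochastic optimization [6], [7], where it amplifies gradient noise along directions of negative curvature. On a plateau of full-batch DMF, both the noise and the negative curvature can be absent. So does the periodic step push the iterates off the plateau, or can it hold them there?

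Two lines of work bear on this question. The first concerns oscillation. Normalized and adaptive methods oscillate even at small learning rates, and the oscillation reduces sharpness [8], [9]. Cycles and oscillations of Adam and RMSProp on quadratics are studied in [10]–[12]. In deep linear networks, large constant steps produce oscillations that balance the layers [13], [14]. The second line concerns noise. Stochastic gradients can make saddles and maxima attracting [15], and can collapse a network onto a narrower one [16].

In this work, we show that the periodic step can stop the process after the first of the $R$ stages. We construct a periodic orbit of rank one and prove that it is stable in the full network, at any hidden widths. We also prove that the two-cycle which takes its place at a constant learning rate is unstable.

The closest earlier result is the stochastic collapse of Chen et al. [16], where attraction comes from the variance of the gradient noise. Here the iteration is deterministic. The oscillation is also not enough by itself: a two-cycle leaves all but one input direction of an unused neuron exactly undamped. Those directions are damped only because the schedule bends the orbit out of a straight line. The effect resembles Kapitza's stabilization of an inverted pendulum by vibration, and we analyse it through the multipliers transverse to an invariant subspace, in the spirit of [17].

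Section II gives the model. Section III states the theorems and four lemmas. Section IV gives examples and the limits of the results, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries and Model

Let $L\ge3$ and $W_l\in\mathbb R^{n_l\times n_{l-1}}$, with $n_0=n_L=n$ and all $n_l\ge2$. Write $\Theta=(W_1,\dots,W_L)$ and

$$\phi(\Theta)=\ell(W)=\frac12\sum_{(i,j)\ne(1,1)}(W_{ij}-W^*_{ij})^2 .$$

Let $\mathbf e$ be the first standard basis vector of $\mathbb R^n$.

**Assumption 1.** The target is $W^*=\sum_{i=0}^{R-1}\sigma_i\mathbf u_i\mathbf u_i^\top$, with $R\ge2$, orthonormal $\mathbf u_i$, and $1=\sigma_0>\sigma_1>\dots>\sigma_{R-1}>0$. The numbers $\xi_i=\mathbf u_i\cdot\mathbf e$ are nonzero, and $\|\xi\|<1$.

Deleting the first row and column of $W^*$ leaves a matrix of rank $R$, so $W^*$ is the only completion of rank at most $R$. The *core* is the $(R+1)$-dimensional span of $\mathbf e$ and the $\mathbf u_i$. We put

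$$\sigma_R=0,\qquad \mu_i=(1-\sigma_i)/L\quad(1\le i\le R).$$

**Algorithm 1** (Algorithm 2 of [1]). Fix a learning rate $\eta>0$, a period $p$, a ratio $\rho\ge1$, a memory $\alpha=1-\beta\in(0,1)$, and $\varepsilon\ge0$. Let $\rho_t=\rho$ if $p$ divides $t$, and $\rho_t=1$ otherwise. Iterate

$$V(t+1)=\alpha V(t)+\beta\|\nabla\phi(\Theta(t))\|^2,\qquad h_t=\frac{\eta\rho_t}{\sqrt{V(t+1)}+\varepsilon},$$

$$\Theta(t+1)=\Theta(t)-h_t\nabla\phi(\Theta(t)).$$

We have omitted the bias correction, which is a factor $1+O(\alpha^t)$. Lemma 4 accounts for it.

The iteration commutes with rotations of the hidden layers. Call the first neuron of each hidden layer *active* and the others *dormant*. A state is *narrow* if all weights attached to dormant neurons vanish. Narrow states form an invariant set. They are described by $V$, vectors $w_1,w_L$, and scalars $w_2,\dots,w_{L-1}$, and their product has rank at most one.

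**Definition 1.** A narrow periodic orbit with product $W^\circ(t)$ is *stable* if, for every $\delta>0$, all trajectories that start sufficiently near it in the full state space stay within $\delta$ of it, up to rotations. It is a *trap* if, in addition, all trajectories that start sufficiently near it satisfy $W(t)-W^\circ(t)\to0$.

The *multipliers* of a periodic orbit are the eigenvalues of the linearized period map. We call them *contracting* if they lie in the open unit disc.

## III. Dynamical Analysis and Trapping

### A. Gradient Dynamics on a Plateau

Consider a dormant neuron of hidden layer $l$ along a narrow orbit. Let $a$ be its weight from the preceding active neuron, or its input weights if $l=1$. Let $b$ be its weight to the next active neuron, or its output weights if $l=L-1$. To first order,

$$a_{t+1}=a_t-h_tC_t^\top b_t,\qquad b_{t+1}=b_t-h_tC_ta_t, \tag{1}$$

where $C_t$ is the gradient of $\phi$ with respect to $w_{l+1}w_l^\top$.

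The active pair $(w_l,w_{l+1})$ is a periodic solution of (1), and it represents a rotation. The *dormant multipliers* are those of (1) modulo this solution, with input and output weights restricted to the core.

For $l=1$, put $c_t=w_2(t)$ and $\delta_t=w_1(t+1)-w_1(t)$. Then (1) becomes

$$a_{t+1}=a_t+\delta_tb_t/c_t,\qquad b_{t+1}=b_t+\delta_t\cdot a_t/c_t. \tag{2}$$

If $a$ is orthogonal to every $\delta_t$, then $(a,0)$ is fixed. Since the $\delta_t$ sum to zero, contracting dormant multipliers require $p\ge R+2$.

At small $\eta$, the narrow orbit will follow the scalar model

$$v_t=\alpha v_{t-1}+\beta x_t^2,\qquad \kappa_t=2\rho_t/\sqrt{v_t},\qquad x_{t+1}=(1-\kappa_t)x_t. \tag{3}$$

An *admissible cycle* is a $p$-periodic solution of (3) with $x\ne0$, contracting multipliers, and

$$\Big|\prod_t\big(1-\kappa_t(1\pm\sigma_i)/L\big)\Big|<1\qquad(1\le i\le R).$$

Sums and products over $t$ run over one period. For an admissible cycle, define periodic sequences $f_i$ and numbers $\omega_i^\circ<0$ by

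$$f_{i,t+1}=(1-\mu_i\kappa_t)f_{i,t}+\kappa_tx_t^2,\qquad \omega_i^\circ=-\frac1{2-(L+1)\mu_i}. \tag{4}$$

The $f_i$ will describe the bending of the orbit, and $\omega^\circ$ its tilt. For periodic sequences, write

$$\Delta f_t=f_{t+1}-f_t,\qquad \Gamma(f,g)=-\sum_t g_t\,\Delta f_t .$$

Then $\Gamma(f,g)+\Gamma(g,f)=\sum_t\Delta f_t\Delta g_t$.

**Definition 2.** Let $X,Y_1,\dots,Y_R$ be periodic sequences with $X$ nonconstant, and let $\omega\in\mathbb R^R$. Put

$$\zeta_i=\tfrac12\big(\Gamma(X,Y_i)-\Gamma(Y_i,X)\big),\qquad \tilde Y_i=Y_i-\frac{\sum\Delta X\Delta Y_i}{\sum(\Delta X)^2}X .$$

The triple $(X,Y,\omega)$ is *damping* if $\zeta_i\omega_i>0$ for all $i$ and

$$\sum_{i,j}\frac{\zeta_i}{\omega_i}\,z_iz_j\,\Gamma(\tilde Y_i,\tilde Y_j)>0\quad\text{for all real }z\ne0\text{ with }\zeta\cdot z=0. \tag{5}$$

This is an open condition. It is unchanged by adding constants to the sequences, multiplying $X$ or $\omega$ by a positive number, or multiplying a pair $(Y_i,\omega_i)$ by a nonzero number. We call triples related in this way *equivalent*.

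### B. Stability Analysis

**Theorem 1.** Fix the spectrum in Assumption 1. Choose the parameters in either of the following ways, where each threshold may depend on the earlier choices.

**(a)** Take any $\alpha\in[0.9,1)$. Take any $L\ge3$ such that

$$R=2\qquad\text{or}\qquad\sum_{i=1}^{R-1}(1-\sigma_i)\le c_\alpha L,$$

where $c_\alpha>0$ depends only on $\alpha$. Take any sufficiently large even $p$, and any $\rho>1$ sufficiently close to $1$.

**(b)** Take any $\rho>1$, any sufficiently large $L$, any sufficiently large even $p$, and any $\alpha$ sufficiently close to $1$.

Then there is $\chi>0$, independent of $n$ and of the widths, with the following property. For every target satisfying Assumption 1 with $\|\xi\|\le\chi$, every sufficiently small $\eta>0$, and every $\varepsilon\in[0,\chi\eta]$, Algorithm 1 has a $p$-periodic trap on which

$$\operatorname{rank}W^\circ(t)=1,\qquad\|\nabla\ell(W^\circ(t))\|\ge\sigma_1/2 .$$

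Part (a) shows that an arbitrarily slight enlargement suffices. Part (b) shows that no ratio $\rho>1$ is safe in general. The next theorem shows that the enlargement is responsible for the stability.

**Theorem 2.** Let $\rho=1$ and let $\ell$ be any smooth loss. Let $\Theta^*$ be a narrow critical point whose product $M$ satisfies $M\ne0$ and $\nabla\ell(M)\ne0$. Consider a nonconstant narrow two-cycle with no multiplier on the unit circle within the narrow network. If it is sufficiently close to $\Theta^*$, it is unstable.

Theorem 1 rests on four lemmas. The first lifts the scalar cycle to the narrow network.

**Lemma 1.** Fix an admissible cycle. If $\|\xi\|$, $\varepsilon/\eta$ and $\eta$ are small, Algorithm 1 has a narrow $p$-periodic orbit with $w_l=w_{L+1-l}$ and $w_1$ in the core. Its multipliers within the narrow network are contracting, and none of its layers is constant. Its product tends to $\mathbf u_0\mathbf u_0^\top$ as $\xi,\eta\to0$.

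In a suitable orthonormal basis of the core, $w_1(0)=(\bar s,0)+O(\eta)$ with $\bar s>0$, and

$$w_1(t)-w_1(0)=\eta X_t\,(1,\tau\omega)+\eta^2(0,\tau Y_t). \tag{6}$$

Here $\tau$ is an invertible diagonal $R\times R$ matrix depending only on the target. The triple $(X,Y,\omega)$ extends continuously to zero values of the parameters $\xi$, $\varepsilon/\eta$ and $\eta$. When all three vanish, it is equivalent to $(x,f,\omega^\circ)$.

For $\rho=1$ and $p=2$, the cycle $x_t=(-1)^t$ is admissible. Lemma 1 then gives a two-cycle to which Theorem 2 applies for small $\eta$.

**Lemma 2.** If $(x,f,\omega^\circ)$ is damping, there is $\chi>0$ such that the following holds. For each target with $\|\xi\|\le\chi$, all sufficiently small $\eta$, and all $\varepsilon\le\chi\eta$, the dormant multipliers of the orbit in Lemma 1 are contracting.

The entries of $\tau$ can have very different sizes when $n$ is large. The damping condition does not involve them, which is why $\chi$ is independent of $n$.

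**Lemma 3.** Under (a) or (b), there is an admissible cycle for which $(x,f,\omega^\circ)$ is damping.

Weights between dormant neurons still have multiplier $1$, so one nonlinear estimate remains.

**Lemma 4.** If the orbit in Lemma 1 has contracting dormant multipliers, it is a trap. With bias correction, the same conclusions hold for trajectories that are sufficiently near the orbit at a sufficiently late multiple of $p$.

## IV. Examples and Scope

*Random targets.* Let the $\mathbf u_i$ be a uniformly random orthonormal family. Then all $\xi_i\ne0$ almost surely, and $\mathbb E\|\xi\|^2=R/n$. Hence Theorem 1 applies with probability at least $1-R/(n\chi^2)$, which tends to $1$ as $n\to\infty$.

*The setting of [1].* The values $\alpha=0.99$ and $L=R=6$ used there fall under (a) when the six eigenvalues are distinct and sufficiently close together.

*Nonsymmetric targets.* For fixed $\eta$, the orbit and its contracting multipliers persist under small rank-preserving changes of $W^*$. The proof of Lemma 4 works with separate input and output cores. Thus traps exist for an open set of rank-$R$ matrices.

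*Limits.* The results are local, and we report no experiments. We do not estimate the probability that a small random initialization enters a trap, and the basin may be small. We also fix $\rho$ and $p$ before taking $\eta$ small, whereas Theorem 1 of [1] ties all three to the desired accuracy and assumes a lower bound on the preconditioned gradient. Our theorem concerns their algorithm and does not cover that particular tuning.

## V. Conclusion

Periodically enlarged steps can prevent the escape that they were introduced to guarantee. At a constant learning rate, the two-cycle on the rank-one plateau leaves directions in which a second component can grow. A periodic schedule can damp all of these directions, even when only one entry is missing. Plateaus of higher rank, sparse observations and the size of the basins remain open.

## Appendix

Symbols introduced inside a proof are local to it.

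### Proof of Lemma 1

**Part 1: Normal form.** Let $\tilde W=W^*+k\,\mathbf e\mathbf e^\top$, and let $M$ be its top eigencomponent. In a basis of the core extending the $\mathbf u_i$, the equation $(\tilde W-M)_{11}=0$ depends only on $(\xi,k)$. At $\xi=0$ it reads $k=0$. The implicit function theorem therefore gives a solution $k(\xi)\to0$, and

$$\ell(W)=\tfrac12\|W-\tilde W\|_F^2-\tfrac12\big(\mathbf e^\top(W-M)\mathbf e\big)^2 .$$

In an eigenbasis of the core, write $\tilde W=\operatorname{diag}(y_0,\dots,y_R)$ and $\mathbf e=(e_0,\dots,e_R)$. As $\xi\to0$, we have $y\to\sigma$ and $\mathbf e\to(0,\dots,0,1)$. The vector $\mathbf e$ is cyclic for $W^*$ on the core, hence also for $\tilde W$, so all $e_i\ne0$.

Rescaling the weights changes $\eta$ and $\varepsilon$ by factors tending to $1$, and lets us assume $y_0=1$.

Narrow states with $w_1,w_L$ in the core form an invariant set. On it, put

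$$\tau=\operatorname{diag}(e_0^3e_i)_{i=1}^R,\qquad w_1=(s_1,\tau a),\qquad w_L=(s_L,\tau b),$$

and $w_l=s_l$ for the other layers. Let $\pi=s_2\cdots s_{L-1}$ and $S=s_1\pi s_L$. Then

$$\nabla_{w_1}\phi=\pi\Big[\pi\|w_L\|^2w_1-\tilde Ww_L-\big(\mathbf e^\top(W-M)\mathbf e\big)(\mathbf e\cdot w_L)\,\mathbf e\Big].$$

The factor $\mathbf e\cdot w_L$ is divisible by $e_0$, and $\mathbf e^\top(W-M)\mathbf e$ is divisible by $e_0^2$. So coordinate $i\ge1$ of this gradient is divisible by $\tau_i$, and likewise for $w_L$.

Consequently, in the variables $(s,a,b)$, the gradient field and the squared norms $\|\nabla_{w_l}\phi\|^2$ are polynomial in the variables and in $(\mathbf e,y)$. We now treat $(\mathbf e,y)$ as free parameters. The field always vanishes on $\{S=1,\ a=b=0\}$. At $e_0=0$ and $y=\sigma$, one step is

$$s_l^+=s_l-h\frac S{s_l}(S-1),\qquad a_i^+=a_i-h\pi\big[\pi s_L^2a_i-\sigma_ib_i-s_L(S-1)\big], \tag{7}$$

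with the symmetric equation for $b$. There $\|\nabla_{w_l}\phi\|^2=S^2(S-1)^2/s_l^2$.

**Part 2: The orbit.** Use the coordinates

$$g_l=\|w_{l+1}\|^2-\|w_l\|^2,\qquad Z=(S-1,a,b)/\eta,\qquad V/\eta^2 .$$

The iteration is analytic in these coordinates and in $(\mathbf e,y,\varepsilon/\eta,\eta)$, including at $\eta=0$. At $\eta=0$, $g$ is frozen and $Z^+=(I-hH)Z$ for a matrix $H$ depending on $(g,\mathbf e,y)$.

Call $g=0$, $\xi=0$, $\varepsilon/\eta=\eta=0$ the base point. There $H$ has eigenvalues $L$ and $1\pm\sigma_i$, by (7). The variables

$$x_t=\frac{2(S(t)-1)}{\eta\sqrt L},\qquad v_t=\frac{4V(t+1)}{\eta^2L^2},\qquad \kappa_t=Lh_t$$

obey (3), and $(a,b)/\eta$ is driven linearly by them. By admissibility, the period map of $(Z,V/\eta^2)$ has a fixed point whose Jacobian $A_0$ has contracting eigenvalues.

Since $w_l\cdot\nabla_{w_l}\phi$ is independent of $l$, the usual imbalance identity holds:

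$$g_l^+-g_l=h^2\big(\|\nabla_{w_{l+1}}\phi\|^2-\|\nabla_{w_l}\phi\|^2\big). \tag{8}$$

Thus one period changes $g$ by $\eta^2G$ with $G$ analytic. At $e_0=\eta=0$,

$$G_l=-\frac{g_l}{s_l^2s_{l+1}^2}\sum_th_t^2Z_{0,t}^2 ,$$

where $Z_0$ is the first coordinate of $Z$. At the base point, $\partial_gG$ is a negative multiple of the identity, and the derivatives of $G$ in the other state variables vanish.

Apply the implicit function theorem to $G=0$ together with the fixed point equation for $(Z,V/\eta^2)$. It gives a locally unique periodic orbit, analytic in the parameters. Uniqueness gives $w_l=w_{L+1-l}$. The product is $M+O(\eta)$, and every layer moves, by (7).

The Jacobian of the period map has the form

$$\begin{pmatrix}A&B\\ \eta^2C&I+\eta^2D\end{pmatrix},$$

with $A$ near $A_0$, $C$ near $0$, and $D$ near a negative multiple of $I$. An eigenvalue $\lambda$ with $|\lambda|\ge1$ would make $(\lambda-1)/\eta^2$ an eigenvalue of $D+C(\lambda-A)^{-1}B$. This forces $|\lambda|<1$, a contradiction.

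Components of $w_1,w_L$ outside the core decouple to first order. Their multipliers are close to $\prod_t(1-\kappa_t/L)$, so they are also contracting.

**Part 3: The shape of the orbit.** At $\eta=0$, admissibility forces the periodic sequence $Z_t$ to lie on the top eigenline of $H$. Hence the increments of $(s_1,a)$ are, to first order in $\eta$, multiples of one vector $(1,\omega)$. The quantities

$$X_t=\frac{s_1(t)-s_1(0)}\eta,\qquad Y_t=\frac{a(t)-a(0)-\eta X_t\omega}{\eta^2}$$

are therefore analytic in the parameters, and they satisfy (6).

At $\xi=0$ and $\varepsilon=0$, uniqueness gives $s_l=s$ for all $l$, and $a=b$. The linear part of (7) gives $\omega_i=-1/(1-\mu_i)$. Then $N_i=a_i-\omega_i(s-1)$ is $O(\eta^2)$, and

$$\begin{aligned}N_i^+&=N_i-hs^{L-2}\big[(s^L-\sigma_i)(N_i+\omega_i(s-1))-(1+\omega_i)s(s^L-1)\big]\\&=N_i-\kappa\Big[\mu_iN_i+\omega_i\Big(1-\tfrac{L+1}2\mu_i\Big)(s-1)^2\Big]+O(\eta^3).\end{aligned}$$

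Since $s-1=\eta x/(2\sqrt L)+O(\eta^2)$, the limit of $Y_i$ is $-\omega_i(2-(L+1)\mu_i)f_i/(8L)$ plus a constant. This proves the equivalence. ∎

### Proof of Lemma 2

For $1<l<L-1$, the recursion (1) is two-dimensional. Its dormant multiplier is its determinant $\prod_t(1-h_t^2C_t^2)$. This lies in $(0,1)$, because the numbers $h_tC_t$ are $O(\eta)$ and are not all zero. By symmetry, it remains to treat $l=1$.

Choose $\chi$ so that the triple in Lemma 1 is damping at $\eta=0$ whenever $\|\xi\|,\varepsilon/\eta\le\chi$. Fix the target. Suppose that there are multipliers $1-\lambda$ with $|1-\lambda|\ge1$ along a sequence $\eta\to0$. We pass to subsequences freely, and in particular assume that $\varepsilon/\eta$ converges.

Since $\operatorname{Re}\lambda\le|\lambda|^2/2$,

$$\lambda/\eta^j\ \text{ cannot converge to a number with positive real part, for any } j>0. \tag{9}$$

**Part 1: The eigenvalue equations.** Let $d$ be the unit vector along $(1,\tau\omega)$, and define $Qz=(I-dd^\top)(0,\tau z)$. The map $Q$ is an isomorphism from $\mathbb R^R$ onto $d^\perp$ in the core. Its Gram matrix $G=Q^\top Q$ satisfies

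$$G^{-1}=\tau^{-2}+\omega\omega^\top,\qquad G\omega=\frac{\tau^2\omega}{1+\|\tau\omega\|^2}. \tag{10}$$

Replace $X$ by a positive multiple of itself plus $O(\eta)$, so that (6) reads exactly

$$w_1(t)-w_1(0)=\eta X_td+\eta^2QY_t.$$

Write $w=w_1(0)$ and $c=c_0$. Then $w=(d\cdot w)d-\bar sQ\omega_\eta$, where $\omega_\eta-\omega\to0$.

Summing (8) over a period gives

$$\sum\|\delta_t\|^2=\sum(\Delta c_t)^2=\sum\big(\delta_t\cdot w_1(t)/c_t\big)^2.$$

Hence $(d\cdot w)^2/c^2\to1$.

Represent a complex eigenvector by the initial value $(a,0)$ of (2). Modulo the active solution, its image after one period is $(a_p-wb_p/c,\,0)$. Thus

$$\lambda a=-\sum_t\delta_tb_t/c_t+wb_p/c. \tag{11}$$

Put $(z_0,z)=(\eta\,d\cdot a,\ \eta^2Q^\top a)$, normalized to unit length, and let $q=z_0X+z\cdot Y$. Then $\delta_t\cdot a=\Delta q_t$ and $q_0=0$. Induction in (2) gives

$$a_t-a=O(\eta),\qquad \delta_t\cdot a_t=\Delta q_t+O(\eta^2),\qquad b_t=q_t/c+O(\eta).$$

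Also $c_t=c+\eta X_t(d\cdot w)/c+O(\eta^2)$. Therefore

$$b_p=\sum_t\frac{\Delta q_t}{c_t}+O(\eta^2)=\eta\,\frac{d\cdot w}{c^3}\,\Gamma(q,X)+O(\eta^2).$$

Projecting (11) along $d$ and $d^\perp$ gives, with a constant $k>0$,

$$c^2\lambda z_0=\eta^2\big[\Gamma(X,q)+\Gamma(q,X)+o(1)\big], \tag{12}$$

$$c^2\lambda G^{-1}z=\eta^4\big[\Gamma(Y,q)+o(1)\big]-k\eta^3\big[\Gamma(q,X)+o(1)\big]\omega_\eta. \tag{13}$$

The last bracket is a scalar, so the $\eta^3$ term is an exact multiple of $\omega_\eta$. Below, $(z_0,z)$ and the other bounded quantities also denote their limits.

**Part 2: Three scales.** If $|\lambda|/\eta^3\to\infty$, then (13) gives $z=0$. By (12), $c^2\lambda/\eta^2\to\sum(\Delta X)^2>0$, contrary to (9).

So we may assume $\lambda/\eta^3\to\nu$. Now (12) gives $\Gamma(X,q)+\Gamma(q,X)=0$. It follows that

$$q=z\cdot\tilde Y,\qquad z\ne0,\qquad \Gamma(X,q)=-\Gamma(q,X)=\zeta\cdot z.$$

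Equation (13) gives $c^2\nu z=k(\zeta\cdot z)G\omega$. By (10) and the damping condition, $\zeta^\top G\omega>0$. If $\zeta\cdot z\ne0$, then $\nu>0$, again contrary to (9). Hence $\zeta\cdot z=0$ and $\Gamma(X,q)=0$.

Set $r_i=\bar z_i\zeta_i/\omega_i$, so that $r\cdot\omega=0$. Choose $r_\eta\to r$ with $r_\eta\cdot\omega_\eta=0$. Pairing (13) with $r_\eta$ removes the $\eta^3$ term, and (10) gives

$$\frac{c^2\lambda}{\eta^4}\longrightarrow\frac{\sum_{i,j}(\zeta_i/\omega_i)\bar z_iz_j\,\Gamma(\tilde Y_i,\tilde Y_j)}{\sum_i(\zeta_i/\omega_i)|z_i|^2/\tau_i^2}.$$

Apply (5) to the real and imaginary parts of $z$. The limit has positive real part, which contradicts (9). ∎

### Proof of Lemma 3

Put $m_i=1-2\mu_i$ for $1\le i\le R$, and $m_0=(L-3)/(L+1)$. The $m_i$ are distinct, and

$$0\le m_0<m_i<1,\qquad \omega_i^\circ=-\frac2{(L+1)(m_i-m_0)}.$$

**Part 1: The cycle in case (a).** At $\rho=1$, the model (3) has the cycle $x_t=(-1)^t$, $v_t=1$, $\kappa_t=2$. Write $\rho=1+\varsigma$ and, to first order in $\varsigma$,

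$$x_t=(-1)^t(1+\varsigma u_t),\qquad v_t=1+\varsigma v'_t,\qquad f_i=1/\mu_i+\varsigma f'_i.$$

Then

$$u_{t+1}=u_t+2\cdot\mathbf 1_{p\mid t}-v'_t,\qquad v'_t=\alpha v'_{t-1}+2\beta u_t,\qquad f'_{i,t+1}=m_if'_{i,t}+4u_t .$$

The first two equations have characteristic polynomial $P(z)=z^2-\psi z+\alpha$, where $\psi=3\alpha-1$. Its roots lie in the open unit disc, since $|\psi|<1+\alpha$ and $\alpha<1$. The cycle therefore persists and is admissible for small $\varsigma$.

Let $U(z)=2(z-\alpha)/P(z)$ and $F_i(z)=1/(z-m_i)$. The periodic solutions are

$$u_t=\frac1p\sum_{z^p=1}U(z)z^t,\qquad f'_{i,t}=\frac4p\sum_{z^p=1}U(z)F_i(z)z^t .$$

To first order, passing from $f_i$ to $\tilde f_i$ deletes the term $z=-1$. Moreover,

$$2\zeta_i=\sum_tf_{i,t}(x_{t-1}-x_{t+1})=\varsigma^2\sum_t(-1)^tf'_{i,t}(u_{t+1}-u_{t-1})+O(\varsigma^3).$$

Let $\varsigma\to0$, and then let $p\to\infty$ through even values. With $\int$ denoting the mean over the unit circle,

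$$\varsigma^{-2}\Gamma(\tilde f_i,\tilde f_j)\to16\int(1-z)|U|^2F_i\overline{F_j},\qquad \varsigma^{-2}\zeta_i\to2\int U(z)U(-1/z)(z-1/z)F_i .$$

To evaluate the second limit, put

$$q(z)=1+\psi z+\alpha z^2,\qquad k=\frac{2\beta}{(1+\alpha)(\psi^2+\beta^2)},\qquad A=1+\psi k,\qquad B=\alpha\beta k .$$

Clearing denominators verifies that

$$\frac{U(z)U(-1/z)(z-1/z)}z=-\frac4z-8\beta\Big[\frac{A+Bz}{q(z)}-\frac{\beta+\alpha A+\beta kz}{P(z)}\Big].$$

The roots of $q$ lie outside the closed disc. After multiplication by $F_i$, the other two terms have all their poles inside the disc and decay like $z^{-2}$, so their contour integrals vanish. Thus

$$\varsigma^{-2}\zeta_i\to-\frac{16\beta}{g(m_i)},\qquad g(m)=\frac{q(m)}{A+Bm}.$$

In particular, $\zeta_i$ and $\omega_i^\circ$ have the same sign.

By openness, it suffices to prove (5) for the limits. Write the vector in (5) as $(b_ig(m_i))_i$, so that the constraint becomes $\sum b_i=0$. Put $H=\sum b_iF_i$. For every affine function $\Lambda$,

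$$\sum_ib_i\Lambda(m_i)F_i=\Lambda(z)H.$$

So we must show that, for $b\ne0$,

$$\mathcal I=\operatorname{Re}\int|U|^2(1-z)(z-m_0)H\;\overline{\sum_ib_ig(m_i)F_i}>0. \tag{14}$$

**Part 2: Positivity in case (a).** On $(0,1]$, the function $g(m)/m=(1/m+\psi+\alpha m)/(A+Bm)$ has negative derivative. Since $\alpha\ge0.9$, we have $\psi\ge1.7$, $A\ge1$ and $B<0.004$. Hence

$$\frac d{dm}\log\frac{g(m)}{1+m}=\frac{\psi-1+2\alpha m+\alpha m^2}{q(m)(1+m)}-\frac B{A+Bm}>\frac{0.7}8-0.004>0 .$$

Every secant or tangent line of $g$ on $(0,1]$ is therefore positive at $0$ and negative at $-1$. It has the form $\Lambda(z)=c_1z+c_2(1+z)$ with $c_1,c_2>0$. On the unit circle,

$$\operatorname{Re}\big[(1-z)(z-m_0)\overline{\Lambda(z)}\big]=|1-z|^2w_\Lambda,\qquad w_\Lambda=\tfrac{c_1}2(1+m_0)+c_2(1+\operatorname{Re}z)\ge\tfrac{c_1}2. \tag{15}$$

If $R=2$, take the secant through $m_1,m_2$. Then (15) proves (14).

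For general $R$, let $T$ be the backward shift on square-summable series $\sum_{j\ge1}a_jz^{-j}$, with the $L^2$ norm of the circle. It is a contraction, and $TF_i=m_iF_i$. Its restriction $T_J$ to the span of $\{F_i:i\in J\}$ satisfies

$$\|T_J-I\|^2\le\|T_J\|_F^2-2\operatorname{tr}T_J+|J|\le2\sum_{i\in J}(1-m_i). \tag{16}$$

Let $\Lambda$ be the tangent at $1$, and write $g(m)=\Lambda(m)+(m-1)^2g_2(m)$. The function $g_2$ is analytic in the disc of radius $A/B>1$, so $\|g_2(T)\|$ is bounded in terms of $\alpha$. With $K=(z-1)H=\sum b_i(m_i-1)F_i\ne0$,

$$\mathcal I=\mathcal I(K)=\int|U|^2w_\Lambda|K|^2-\operatorname{Re}\int|U|^2(z-m_0)K\;\overline{g_2(T)(T-I)K}. \tag{17}$$

We show that this form is positive on the whole real span of the $F_i$.

On the circle, $|U|$ is bounded above and below by positive constants depending on $\alpha$. Also $\sum_{i=1}^R(1-m_i)\le2c_\alpha+2/L$. So (15)–(17) prove positivity for all $L\ge L_1(\alpha)$ when $c_\alpha$ is small.

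Fix one of the finitely many remaining depths, and let $c_\alpha\to0$. The number $m_R=1-2/L$ is now fixed. Write $K=K'+sF_R$, with $K'$ in the span of $F_1,\dots,F_{R-1}$. By (16),

$$\|(T-I)K'\|\le2\sqrt{c_\alpha}\,\|K'\|.$$

Every weak limit of $K'/\|K'\|$ is therefore fixed by $T$, and so is zero. It follows that, uniformly in $R$ and in the spectrum,

$$\mathcal I(K)=\int|U|^2w_\Lambda|K'|^2+s^2\mathcal I(F_R)+o(\|K'\|^2+s^2).$$

The line $\Lambda'(z)=\Lambda(z)+g_2(m_R)(m_R-1)(z-1)$ is the secant through $m_R$ and $1$. Substitution in (17) and (15) gives

$$\mathcal I(F_R)=\int|U|^2w_{\Lambda'}|F_R|^2>0.$$

This proves (14) after decreasing $c_\alpha$.

**Part 3: The cycle in case (b).** At $\beta=0$, the variable $v$ is constant. Put $\kappa=2/\sqrt v$. For $\kappa>1$, one period adds

$$E(v)=(p-1)\log(\kappa-1)+\log(\rho\kappa-1)$$

to $\log|x|$. This function has a zero with $\kappa\in(1,2)$, and $E'<0$.

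For small $\beta$, one period adds $E+O(\beta)$ to $\log|x|$, and adds $\beta(\sum x_t^2-pv)+O(\beta^2)$ to $v$. The implicit function theorem gives a cycle near the solution of $E=0$, $\sum x_t^2=pv$. Its Jacobian $\mathcal J$ satisfies

$$\det(I-\mathcal J)=-2\beta E'\sum x_t^2+O(\beta^2),$$

which is small and positive. One step of (3) has determinant $\alpha(1-\kappa_t)$, and $\prod(1-\kappa_t)=1$. Hence $\det\mathcal J=\alpha^p$ and $0<\operatorname{tr}\mathcal J<1+\alpha^p$. The multipliers are contracting.

The other admissibility inequalities hold for large $p$ and small $\beta$. By openness, it remains to check damping at $\beta=0$.

**Part 4: Positivity in case (b).** Scale so that $x_0=1$, and put $\theta=\kappa-1$ and $J=\rho\kappa-1$. Then

$$x_t=-J(-\theta)^{t-1}\quad(1\le t\le p),\qquad J\theta^{p-1}=1.$$

As $p\to\infty$, we have $J\to J_\infty=2\rho-1>1$, and $1-\theta$ is of order $1/p$.

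Fix $i$ and drop the subscript. Put $m=1-\mu\kappa$ and $d_t=x_t^2-\mu f_t$, so that

$$\Delta f_t=\kappa_td_t,\qquad d_{t+1}=(1-\mu\kappa_t)d_t+\Delta(x^2)_t.$$

Up to errors exponentially small in $p$, the periodic solution is $d_t=kx_t^2+Dm^{t-1}$ for $1\le t\le p$, where

$$k=\frac{\theta^2-1}{\theta^2-m},\qquad D=(J^2-1)(1-k)-k\mu(1+J).$$

Let $S=\sum\kappa_tx_t^3=1+J-(1+J^3)/(1-\theta+\theta^2)$. Since $2\zeta=\sum\kappa_tx_t(d_t+f_t)$, we obtain, with the same errors,

$$2\mu\zeta=S\big(1-(1-\mu)k\big)+\frac{(1-\mu)JD}{1-\theta\mu}.$$

Expand in $1-\theta$, using $k=-(1-\theta)/\mu+O((1-\theta)^2)$. The constant terms cancel, and

$$\frac{2\mu_i\zeta_i}{1-\theta}\longrightarrow(J_\infty^2-1)\Big(1-\frac{J_\infty\mu_i}{1-\mu_i}\Big). \tag{18}$$

The sequence $\mu_if_i$ has bounded total variation, while $\sum(\Delta x)^2$ is of order $p$. Passing to $\tilde f_i$ therefore changes $\Gamma$ by $O(1/p)$.

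In the limit, $\mu_if_{i,t}$ first rises as $J_\infty^2-(J_\infty^2-1)m_i^{t-1}$. It then returns from $J_\infty^2$ to $1$ in steps of size $O(1/p)$. Summing a geometric series for the rise and a Riemann sum for the return gives

$$\Gamma(\mu_i\tilde f_i,\mu_j\tilde f_j)\longrightarrow(J_\infty^2-1)^2\Big(\frac{1-m_i}{1-m_im_j}-\frac12\Big). \tag{19}$$

Now let $L\to\infty$, and put $\gamma_i=1-\sigma_i$. The limit of (18) is positive and independent of $i$, while $L\mu_i\omega_i^\circ\to-\gamma_i/(2-\gamma_i)$. Replace the cycle $x$ by $-x$. This reverses $\zeta$ and preserves $f_i$ and $\tilde f_i$, so that $\zeta_i\omega_i^\circ>0$.

For the equivalent triple with pairs $(\mu_if_i,\mu_i\omega^\circ_i)$, the limiting constraint in (5) is $\sum z_i=0$. By (19), the limiting form is a positive multiple of

$$\sum_{i,j}\frac{2-\gamma_i}{\gamma_i}z_iz_j\Big(\frac{\gamma_i}{\gamma_i+\gamma_j}-\frac12\Big)=2\sum_{i,j}\frac{z_iz_j}{\gamma_i+\gamma_j}=2\int_0^\infty\Big(\sum_iz_ie^{-\gamma_is}\Big)^2ds .$$

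It is positive because the $\gamma_i$ are distinct. Choose $L$, then $p$, and then $\alpha$. ∎

### Proof of Lemma 4

We first remove the rotations. In the notation of (1), impose $b=0$ for the dormant neurons of layers $l\le L-2$, and $a=0$ for those of layer $L-1$. The active scalar weights are nonzero. By the implicit function theorem, a small rotation depending smoothly on the state brings every nearby state into this slice. Compose the period map with this rotation.

On the slice, let $D=(D_1,\dots,D_L)$ collect three kinds of weights:

- those from inputs orthogonal to the core to dormant neurons;
- those between dormant neurons;
- those from dormant neurons to outputs orthogonal to the core.

Let $y$ collect the deviations of all other variables, including $V$. At $(y,D)=0$, the matrix $\partial y^+/\partial y$ is block diagonal. Its eigenvalues are the narrow and dormant multipliers. Choose a norm $|y|$ in which it is a strict contraction.

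When $y=0$, the active and dormant networks use orthogonal inputs and orthogonal outputs, and this block structure is preserved. The dormant network performs gradient descent, with steps $h_t$, on

$$\Psi(D)=\tfrac12\|D_L\cdots D_1\|_F^2 .$$

We have $D\cdot\nabla\Psi=2L\Psi$ and $\|\nabla\Psi\|^2\le C\|D\|^{2L-2}\Psi$. For small $D$, the value of $\Psi$ does not increase, and one period decreases $\|D\|^2$ by at least $c\Psi(D)$. The dormant network affects the active one only by adding $\beta\|\nabla\Psi\|^2$ to $V$.

Smoothness in $y$ now gives, near the origin,

$$|y^+|\le(1-c)|y|+C\|D\|^2\Psi(D),$$

$$\|D^+\|^2\le\|D\|^2-c\Psi(D)+C|y|(\|D\|+|y|).$$

On a smaller neighbourhood, $\mathcal E=|y|+\|D\|^2$ therefore satisfies

$$\mathcal E^+\le\mathcal E-\tfrac c2\big(|y|+\Psi(D)\big). \tag{20}$$

This proves stability. Summing (20) gives $y\to0$ and $\Psi(D)\to0$.

Within a period, the trajectory from $(y,D)$ stays within $O(|y|)$ of the trajectory from $(0,D)$. The product along the latter is $W^\circ(t)+O(\sqrt{\Psi(D)})$. Hence $W(t)-W^\circ(t)\to0$.

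Bias correction adds $O(\alpha^t)$ to the right side of (20). These errors have an arbitrarily small sum from a late enough time, so the argument still applies. ∎

### Proof of Theorem 1

Take the cycle from Lemma 3 and lift it by Lemma 1. Lemmas 2 and 4 show that the resulting orbit is a trap. As $\xi,\eta\to0$, its product tends to $\mathbf u_0\mathbf u_0^\top$, and the spectral norm of $\nabla\ell(W^\circ(t))$ tends to $\sigma_1$. Decreasing $\chi$ if necessary completes the proof. ∎

### Proof of Theorem 2

A narrow multiplier outside the closed disc gives instability by linearization. So assume that all narrow multipliers are contracting. It suffices to prove instability in the invariant subnetwork with one dormant neuron per hidden layer. We use the slice from the proof of Lemma 4.

**Part 1: The neutral directions.** Let $\delta$ and $\delta'$ be the increments of $w_1$ and $w_L$ on the cycle. Put $G_t=\nabla\ell(W^\circ(t))$ and $\bar G=h_0G_0+h_1G_1$. Then

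$$G_t^\top w_L(t)\parallel\delta,\qquad G_tw_1(t)\parallel\delta'. \tag{21}$$

By (8), the increments of all layers have the same nonzero norm. In particular, $|\delta\cdot w_1|=|w_2|\,\|\delta\|$. So the angle between $w_1$ and $\delta^\perp$ is bounded away from zero, and the same holds for $w_L$ and $\delta'^\perp$.

The nonzero matrix $\nabla\ell(M)$ annihilates the input and output vectors of $\Theta^*$. For a cycle close enough to $\Theta^*$, it follows that $b^\top\bar Ga$ does not vanish identically on $a\perp\delta$, $b\perp\delta'$.

Let $T_0,T_1$ be the matrices of (2), now with $a\in\mathbb R^n$. They are symmetric and positive definite. The product $T_1T_0$ fixes $\delta^\perp\times\{0\}$ and the active solution. Its remaining eigenvalue is its determinant, which lies in $(0,1)$. The same holds for the last hidden layer. The intermediate layers have dormant multipliers in $(0,1)$, as in Lemma 2.

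The neutral variables are therefore

$$u=(a,d_2,\dots,d_{L-1},b).$$

Here $a\perp\delta$ and $b\perp\delta'$ are the dormant input and output weights, and the $d_l$ join consecutive dormant neurons. Let $y$ denote coordinates on the contracting invariant complement.

**Part 2: The reduced dynamics.** Put $\pi=d_2\cdots d_{L-1}$ and $\Psi(u)=\pi\,b^\top\bar Ga$. This is a homogeneous polynomial of degree $L$ that takes negative values. We claim that, for a suitable inner product on the variables $u$, the period map is

$$\begin{aligned}u^+&=u-\nabla\Psi(u)+O\big(|u|^L+|y|(|u|+|y|)\big),\\ y^+&=Ay+O\big(|u|^{L-1}+|y|(|u|+|y|)\big),\end{aligned} \tag{22}$$

where $A$ is a strict contraction.

It suffices to compute at $y=0$. By (21), the gradients of the weights joining active and dormant neurons are then $O(|u|^{L+1})$. So $y^+=O(|u|^{L-1})$, and the $d_l$ obey (22) with the Euclidean inner product.

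Up to $O(|u|^L)$, the weights $\mathbf v_0=(a,0)$ of the first dormant neuron evolve by

$$\mathbf v_{t+1}=T_t\mathbf v_t-h_t\mathbf f_t,\qquad \mathbf f_t=(\pi G_t^\top b,\,0).$$

The matrix $T_1T_0$ is self-adjoint for $\langle\mathbf v,\mathbf v'\rangle=\mathbf v^\top T_0\mathbf v'$. For $e\perp\delta$, let $\tilde e$ be the component of $(e,0)$ orthogonal to the active solution in this inner product. Then $\tilde e$ is fixed by $T_1T_0$, and it is orthogonal to the contracting eigenvector.

By (21), $\mathbf f_t$ is Euclidean-orthogonal to the active solution at time $t$. Thus, up to $O(|u|^L)$,

$$\langle\tilde e,\tilde a^+-\tilde a\rangle=\langle\tilde e,\mathbf v_2-\mathbf v_0\rangle=-h_0\,\tilde e\cdot\mathbf f_0-h_1(T_0\tilde e)\cdot\mathbf f_1=-\pi\,b^\top\bar Ge .$$

This is the equation for $a$ in (22), with the inner product $(e,a)\mapsto\langle\tilde e,\tilde a\rangle$. The same argument applies to $b$.

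**Part 3: Escape.** We finish with a Chetaev-type argument. Start at $y=0$, with $u$ arbitrarily small on a fixed ray where $\varrho=-\Psi(u)/|u|^L$ equals some $\varrho_0>0$.

By (22), a bound $|y|\le K|u|^{L-1}$ persists for as long as $u$ stays in a small fixed ball. In this ball, $u^+=u-\nabla\Psi+O(|u|^L)$.

Euler's identity gives $u\cdot\nabla\Psi=L\Psi$. Together with the Cauchy–Schwarz inequality, it gives $-\nabla\varrho\cdot\nabla\Psi\ge0$. Since $L\ge3$, Taylor expansion yields

$$|u^+|-|u|=\big(L\varrho+O(|u|)\big)|u|^{L-1},\qquad \varrho^+-\varrho\ge-C|u|^{L-1}.$$

While $\varrho\ge\varrho_0/2$ and $u$ is small, each period increases $|u|$ by at least $\varrho_0|u|^{L-1}$. Summing the second inequality then gives $\varrho\ge\varrho_0-C|u|/\varrho_0$.

Thus $\varrho\ge\varrho_0/2$ persists until $|u|$ reaches a radius independent of its initial size. The cycle is unstable. ∎
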